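\documentclass[3p, authoryear, 10pt]{elsarticle}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage[colorlinks]{hyperref}
\usepackage{cleveref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newproof{proof}{Proof}

\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\U}{\mathcal U}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}

\begin{document}

\begin{frontmatter}
\title{Uniform mean estimation with monotonic bets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study confidence bands for the mean of a stochastic process on an arbitrary countable index set, given i.i.d.\ copies of it. For $[0,1]$-valued processes, we show that the pointwise coin-betting intervals hold at all indices and all times once they are widened by the expected supremum of the estimation error, up to a factor close to one and two explicit remainder terms. Their threshold does not depend on the index set, and no union bound over that set is taken. The result follows from a new maximal inequality: if a bet is a non-decreasing, Lipschitz and log-Lipschitz function of the observation, then a single supermartingale dominates the wealth at every index, and the logarithm of its initial value is proportional to the expected supremum. The inequality also covers unbounded processes. When $\log(1/\delta)$ is small compared with the sample size, it shows that Catoni's estimator, tuned with bounds on the variance and on the expected supremum, attains the optimal constant $\sqrt2$ uniformly over the index set.
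\end{abstract}
\end{frontmatter}

\section{Introduction}

We consider the estimation of a mean function $F(y)=\E[f(X,y)]$, simultaneously at all the points $y$ of an index set $\Y$, from i.i.d.\ copies of $X$. Typical examples are a distribution function, the risk curve of a calibrated predictor, and the risks of all the models in a hypothesis class. For a \emph{single} $y$ and a bounded $f$, coin-betting gives intervals that are anytime-valid, adapt to the whole law of the observations, and are close to the best possible \citep{orabona2024,waudby2024,shekhar2023}. It is natural to ask how much of this survives when coverage is required at \emph{every} $y$.

\citet{clerico2025} gave an answer for processes that are monotonic in a real parameter. They average the wealth over $y$, and bound $F(y)$ through the interval at a neighbouring point $y'$, with threshold $\log\frac{2\sqrt T}{|y'-y|\delta}$ after $T$ observations. Their argument depends on the order structure of the process, and the resulting bands cannot shrink faster than $\sqrt{T^{-1}\log T}$ where the variance is positive.

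In this work, we show that the process need not be monotonic. It is enough that the \emph{bet} is monotonic in the observation, which is always the case in coin-betting. The price of uniformity is then set by one number, the expected supremum $\rho_T$ of the error of the empirical mean. Our main inequality (\Cref{thm:main}) implies that, for countable $\Y$,
\begin{equation}\label{eq:intro}
\E\Big[\sup_{y\in\Y}\prod_{t=1}^Tg\big(f(X_t,y)-F(y)\big)\Big]\leq e^{sT\rho_T}\,,
\end{equation}
whenever $g$ is positive and non-decreasing, each factor has mean at most one, and $g$ and $\log g$ are $s$-Lipschitz. For $[0,1]$-valued processes, we deduce that the coin-betting intervals with threshold $\ell_T\approx\log\frac1\delta+(1+\eta)\log\log T$ hold at all $T$ and $y$, after a shift of $(1+\eta)\rho_T+4\sqrt{\rho_T\ell_T/T}+\delta/\sqrt T$ (\Cref{thm:band}). Here $\eta\in(0,1]$ is arbitrary. The shift can be estimated from the data, and its first term is necessary when it dominates $\sqrt{\ell_T/T}+\ell_T/T$. We also apply \eqref{eq:intro} to heavy-tailed processes with bounded variance (\Cref{thm:catoni}).

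\paragraph{Related work}
Uniform versions of variance-adaptive intervals usually rest on a union bound over $\Y$, in the form of a covering argument \citep{maurer2009}, a PAC-Bayesian mixture \citep{jang2023,clerico2025}, or a code length \citep{hultberg2026}. The last work also handles dependent data, which we do not. \citet{howard2022} obtain the iterated-logarithm rate for distribution functions, and \citet{nguyen2024} prove a fixed-time, fixed-width bound for monotonic processes. For one index and one sample size, \citet{ming2026} remove the cost of optimising the bet.

The expected supremum is also the centring term in the inequality of \citet{talagrand1996}, sharpened by \citet{bousquet2002} and \citet{klein2005}. These results concern the empirical mean of bounded functions, and involve the largest population variance. \citet{marchina2019} replaces this variance with the largest log-Laplace transform, up to a corrective term. In contrast, our bands keep the data-dependent coin-betting interval of each index, and \eqref{eq:intro} needs no upper bound on the observations. For heavy-tailed processes, \citet{lugosi2019} and \citet{minsker2018} obtain uniform sub-Gaussian bounds up to absolute constants, and \citet{catoni2018} obtain sharp constants for linear functionals on a Euclidean ball.

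For Gaussian likelihood ratios, the counterpart of \eqref{eq:intro} is the bound on the Wills functional of \citet{mcmullen1991} and \citet{vitale1996}. Our proof tensorises a one-step inequality that holds for arbitrary offsets, a scheme used in the infimum-convolution method of \citet{maurey1991} and \citet{samson2007}. The potential that we use averages over future observations, as do the relaxations of \citet{rakhlin2012}. To our knowledge, the one-step inequality for bets (\Cref{lemma:step}) and the three theorems below are new.

\paragraph{Notation}
We write $[n:m]$ for the integers from $n$ to $m$, and $\E_Z$ for the expectation over $Z$ with all the other variables held fixed. Logarithms are natural, with $\log0=-\infty$.

\section{Setting}

Let $(X_t)_{t\geq1}$ be i.i.d.\ with law $P$ on a measurable space $\X$. Let $f:\X\times\Y\to\R$ be such that each $f(\cdot,y)$ is integrable, with mean $F(y)$. We take $\Y$ countable, so that suprema are measurable, and assume nothing else about it.\footnote{The only exception is \Cref{pro:monotone}, where $\Y$ is an interval.} We define the \emph{coins}, their partial sums and the empirical mean by
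$$c_t(y)=f(X_t,y)-F(y)\,,\qquad S_T(y)=\sum_{t=1}^Tc_t(y)\,,\qquad \hat F_T(y)=\frac1T\sum_{t=1}^Tf(X_t,y)\,.$$
The \emph{expected supremum} is
$$\rho_T=\frac1T\max\Big\{\E\Big[\sup_{y\in\Y}S_T(y)\Big]\,,\,\E\Big[\sup_{y\in\Y}\big(-S_T(y)\big)\Big]\Big\}\,.$$
It is non-negative, and it vanishes when $\Y$ is a single point. By Jensen's inequality, $T\rho_T$ is non-decreasing in $T$. Since $\hat F_{T+1}$ is the average of $T+1$ leave-one-out means, $\rho_T$ is non-increasing.

Given $\delta\in(0,1)$, we look for intervals that contain $F(y)$ for all $y\in\Y$ and all $T\geq1$, on one event of probability at least $1-\delta$. We want each of them to be as close as possible to the interval that we would report if $y$ were the only index.

\section{Method}

We first prove a maximal inequality for general monotonic bets, and then specialise it to coin-betting.

\paragraph{Monotonic bets}
Let $I$ be an interval that contains all the values of the coins, and let $s>0$. An \emph{$s$-regular bet} is a non-decreasing function $g:I\to(0,\infty)$ such that $g$ and $\log g$ are $s$-Lipschitz, and $\E[g(c_1(y))]\leq1$ for all $y\in\Y$. The wealth at $y$ is
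$$M_T(y)=\prod_{t=1}^Tg\big(c_t(y)\big)\,,$$
which is a supermartingale for each fixed $y$. The next lemma compares one round of compounded gains with one round of additive gains, whatever the initial log-wealth $a(y)$ of each index.

\begin{lemma}\label{lemma:step}
Let $\Y$ be finite and let $g$ be an $s$-regular bet. For every $a:\Y\to\R$,
$$\E\Big[\max_{y}e^{a(y)}g\big(c_1(y)\big)\Big]\leq\exp\Big(\E\Big[\max_y\big(a(y)+sc_1(y)\big)\Big]\Big)\,.$$
\end{lemma}
\begin{proof}
Adding a constant to $a$ multiplies both sides by the same factor. We may therefore assume that $\max_ya(y)=a(y_0)=0$. Let $W=\max_y(c_1(y)+a(y)/s)$. Then $c_1(y_0)\leq W\leq\max_yc_1(y)$, so $W\in I$.

We claim that $e^{a(y)}g(c_1(y))\leq g(W)$ for every $y$. If $c_1(y)\leq W$, this holds because $g$ is non-decreasing and $a(y)\leq0$. Otherwise, $\log g(c_1(y))-\log g(W)\leq s(c_1(y)-W)\leq-a(y)$, which proves the claim. Since $g$ is $s$-Lipschitz and $c_1(y_0)$ has mean zero,
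$$\E[g(W)]\leq\E\big[g(c_1(y_0))\big]+s\,\E\big[W-c_1(y_0)\big]\leq1+s\,\E[W]\leq e^{s\E[W]}\,,$$
and the last term is the right-hand side of the statement.\qed
\end{proof}

\paragraph{One supermartingale for all the indices}
We call $b:\Y\to[0,\infty)$ an \emph{envelope} of $S_N$ if $\E[\sup_y(S_N(y)-b(y))]\leq0$. The constant $N\rho_N$, when finite, is an envelope of both $S_N$ and $-S_N$.

\begin{theorem}\label{thm:main}
Let $g$ be an $s$-regular bet, let $N\geq1$, and let $b$ be an envelope of $S_N$. There is a non-negative supermartingale $(\Phi_T)_{T\in[0:N]}$, with $\Phi_0\leq1$, such that $\Phi_T\geq\sup_ye^{-sb(y)}M_T(y)$ for all $T\in[0:N]$. In particular, for every $x>0$,
$$\mathbb P\Big(\forall T\in[1:N]\,,\,\forall y\in\Y\,,\;\log M_T(y)\leq s\,b(y)+x\Big)\geq1-e^{-x}\,.$$
\end{theorem}
\begin{proof}
Assume first that $\Y$ is finite, and define
\begin{equation}\label{eq:phi}
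\log\Phi_T=\E\Big[\max_y\Big\{\log M_T(y)+s\big(S_N(y)-S_T(y)-b(y)\big)\Big\}\,\Big|\,X_1,\dots,X_T\Big]\,.
\end{equation}
The maximum is integrable because $\log g$ is Lipschitz. We have $\Phi_0\leq1$ because $b$ is an envelope. Keeping only one index in the maximum gives $\log\Phi_T\geq\log M_T(y)-sb(y)$, as the future coins have mean zero.

Fix $T\in[1:N]$ and the values of $X_1,\dots,X_{T-1}$. Let $X'=(X_{T+1},\dots,X_N)$, and set
$$a(y)=\log M_{T-1}(y)+s\big(S_N(y)-S_T(y)-b(y)\big)\,,$$
which depends on $X'$ but not on $X_T$. Let
$$H=\max_y\big(a(y)+\log g(c_T(y))\big)\,,\qquad h=\E_{X_T}\Big[\max_y\big(a(y)+sc_T(y)\big)\Big]\,.$$
By independence, $\log\Phi_T=\E_{X'}[H]$ and $\log\Phi_{T-1}=\E_{X'}[h]$. \Cref{lemma:step} states that $\E_{X_T}[e^{H-h}]\leq1$ for every value of $X'$. Jensen's inequality and Fubini's theorem now give
$$\E_{X_T}\big[\Phi_T/\Phi_{T-1}\big]=\E_{X_T}\big[e^{\E_{X'}[H-h]}\big]\leq\E_{X'}\E_{X_T}\big[e^{H-h}\big]\leq1\,.$$

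For countable $\Y$, take finite subsets increasing to $\Y$. The corresponding supermartingales increase, and by monotone convergence their limit has the required properties. The last claim follows from Ville's inequality.\qed
\end{proof}

Taking $N=T$ and $b=T\rho_T$ gives \eqref{eq:intro}. The basic example is the bet $g(x)=1+x$ on coins in $[-\lambda,\infty)$, with $\lambda\in(0,1)$, which is $s$-regular for $s=1/(1-\lambda)$.

For this bet, the conclusion of \Cref{thm:main} fails with any smaller $s$. To see this, let $N=1$ and $\Y=\{0,1\}$, let $c_1(0)=\pm\lambda$ with equal probabilities, and let $c_1(1)=(1-\varepsilon)c_1(0)$. Then $b(0)=0$ and $b(1)=\varepsilon\lambda$ define an envelope. If $s<1/(1-\lambda)$ and $\varepsilon>0$ is small, we have $e^{-s\varepsilon\lambda}(1-\lambda+\varepsilon\lambda)>1-\lambda$. Hence $\E[\max_ye^{-sb(y)}M_1(y)]>\E[M_1(0)]=1$.

\paragraph{Uniform coin-betting}
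From now until the end of \Cref{sec:relax}, $f$ takes values in $[0,1]$. For $\mu\in[0,1]$, let $\A_\mu$ be the set of real $\alpha$ such that $1+\alpha(z-\mu)\geq0$ for all $z\in[0,1]$. As in \citet{orabona2024} and \citet{clerico2025}, we consider the best log-wealth in hindsight against the candidate mean $\mu$,
$$\psi_T(y,\mu)=\sup_{\alpha\in\A_\mu}\sum_{t=1}^T\log\big(1+\alpha(f(X_t,y)-\mu)\big)\,.$$
For $\ell>0$, let $\psi_{T,-}^{-1}(y,\ell)$ and $\psi_{T,+}^{-1}(y,\ell)$ be the infimum and the supremum of $\{\mu\in[0,1]:\psi_T(y,\mu)\leq\ell\}$. This set contains $\hat F_T(y)$, where $\psi_T$ vanishes. The coin-betting interval with threshold $\ell$ and shift $\Delta\geq0$ is
$$\B_T(y,\ell,\Delta)=\big[\psi_{T,-}^{-1}(y,\ell)-\Delta\,,\,\psi_{T,+}^{-1}(y,\ell)+\Delta\big]\,.$$

\Cref{thm:main} cannot be applied directly to the best bet, since that bet depends on the data and may stake the whole wealth. We get around this by keeping some wealth in reserve, and by rounding the bet to a short grid. The parameter $d$ below sets the size of the reserve.

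\begin{proposition}\label{pro:horizon}
Let $f$ take values in $[0,1]$. Fix $N\geq1$, $\ell>1$ and $d>0$, and let $b$ be an envelope of both $S_N$ and $-S_N$. Let $J=2+\ell\log\big(1+(1+\sqrt{N/\ell})/d\big)$. With probability at least $1-2Je^{1-\ell}$, for all $T\in[1:N]$ and all $y\in\Y$,
$$F(y)\in\B_T\Big(y,\ell,\tfrac1T\big(\ell d+(1+\tfrac2d)\,b(y)\big)\Big)\,.$$
\end{proposition}
\begin{proof}
Consider the grid
\begin{equation}\label{eq:grid}
\U=\big\{d\,(1-1/\ell)^{-j}\,:\,j\in[0:\lceil J-2\rceil]\big\}\,,
\end{equation}
which has at most $J$ points. For $u\in\U$, let $\kappa_u=\max\{u-1,d\}$, so that $0<\kappa_u\leq u$, and let $\Y_u=\{y:F(y)\leq u-d\}$. On $\Y_u$, the coins are at least $-\min\{1,u-d\}=\kappa_u-u$. Therefore $g(x)=1+x/u$ is a $(1/\kappa_u)$-regular bet on $[\kappa_u-u,\infty)$. We apply \Cref{thm:main} to each non-empty $\Y_u$. With probability at least $1-Je^{1-\ell}$,
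$$\sum_{t=1}^T\log\big(1+c_t(y)/u\big)\leq\ell-1+b(y)/\kappa_u\qquad\text{for all $T\in[1:N]$, $u\in\U$ and $y\in\Y_u$.}$$
By \Cref{lemma:round}, on this event no $F(y)$ lies below its interval. The same argument for $1-f$ handles the upper end points.\qed
\end{proof}

The envelope in \Cref{pro:horizon} may depend on $y$, which allows for smaller shifts where the process fluctuates less. With a constant envelope and geometric epochs \citep[as in][]{howard2021}, we obtain our main result on bands. For $\delta\in(0,1)$ and $\eta\in(0,1]$, we set
\begin{equation}\label{eq:params}
x_T=\log\tfrac{33}{\eta\delta}+(1+\eta)\log\big(3+\tfrac2\eta\log T\big)\,,\quad\ell_T=x_T+2\log x_T\,,\quad\Delta_T(r)=(1+\eta)r+4\sqrt{\tfrac{r\ell_T}{T}}+\tfrac{\delta}{\sqrt T}\,.
\end{equation}

\begin{theorem}\label{thm:band}
Let $\Y$ be countable and let $f$ take values in $[0,1]$. With probability at least $1-\delta$, for all $T\geq1$ and all $y\in\Y$,
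$$F(y)\in\B_T\big(y,\ell_T,\Delta_T(\rho_T)\big)\,.$$
\end{theorem}
\begin{proof}
For $k\geq0$, let $\delta_k=\eta\delta(k+2)^{-1-\eta}$, so that $\sum_k\delta_k\leq\delta$. We apply \Cref{pro:horizon} with
$$N=\lfloor(1+\eta)^k\rfloor\,,\quad x=\log(33/\delta_k)\,,\quad\ell=x+2\log x\,,\quad b=N\rho_N\,,\quad d=\sqrt{2b/\ell}+e^{-\ell}\sqrt N/\ell\,.$$
Since $\ell\geq3$, we have $J\leq2+\ell\log(1+2\ell e^\ell)\leq2\ell^2$. Since $\ell\leq(1+2/e)x$, the failure probability is at most $4e(\ell/x)^2e^{-x}\leq33e^{-x}=\delta_k$. So, with probability at least $1-\delta$, the conclusion of \Cref{pro:horizon} holds for every $k$.

Given $T$, take the least $k$ with $(1+\eta)^k\geq T$. Then $T\leq N\leq(1+\eta)T$, and hence $b\leq(1+\eta)T\rho_T$. Also $k\leq1+\frac2\eta\log T$, and hence $\ell\leq\ell_T$. The shift in \Cref{pro:horizon} is at most
$$\tfrac1T\big(b+\sqrt{8b\ell}+e^{-\ell}\sqrt N\big)\leq\Delta_T(\rho_T)\,.$$
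The claim follows, because $\B_T(y,\ell,\Delta)$ grows with $\ell$ and with $\Delta$.\qed
\end{proof}

The threshold $\ell_T$ depends on neither $\Y$ nor $f$. Any upper bound on $\rho_T$ can be used in the shift, and one can always be computed from the data.

\paragraph{Estimating the shift}
Let $(\varepsilon_t)_{t\geq1}$ be independent uniform signs, independent of the data. We let $\hat\rho_T=\frac2T\E_\varepsilon[\sup_y\sum_{t=1}^T\varepsilon_tf(X_t,y)]$, which is twice the empirical Rademacher average. The next result is a time-uniform form of a standard bound.

\begin{proposition}\label{pro:data}
Let $f$ take values in $[0,1]$, and let $\hat r_T=(1+\eta)\big(\hat\rho_T+\sqrt{2\hat\rho_Tx_T/T}+2x_T/T\big)$. With probability at least $1-\delta$, we have $\rho_T\leq\hat r_T$ for all $T$. Consequently, the band $\B_T(y,\ell_T,\Delta_T(\hat r_T))$ covers $F$ at all $T$ and $y$ with probability at least $1-2\delta$.
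\end{proposition}
\begin{proof}
Let $Z_T=T\hat\rho_T=\E_\varepsilon[\sup_y\sum_{t=1}^T\varepsilon_t(2f(X_t,y)-1)]$. By symmetrisation, $T\rho_T\leq\E[Z_T]$. Deleting one observation decreases $Z_T$ by an amount in $[0,1]$, and these $T$ amounts add up to at most $Z_T$. So $Z_T$ is non-decreasing in $T$, and it is self-bounding. By Theorem 6.12 in \citet{boucheron2013}, $Z_T\geq\E[Z_T]-\sqrt{2x\E[Z_T]}$ with probability at least $1-e^{-x}$. On this event, $\E[Z_T]\leq Z_T+\sqrt{2xZ_T}+2x$.

We use this at the times $n_k=\lceil(1+\eta)^k\rceil$, with $x=\log(1/\delta_k)$ and $\delta_k$ as in the previous proof. Given $T$, take the largest $k$ with $(1+\eta)^k\leq T$. Then $n_k\leq T\leq(1+\eta)n_k$ and $x\leq x_T$. We conclude from $\rho_T\leq\rho_{n_k}$ and $Z_{n_k}\leq Z_T$.\qed
\end{proof}

\section{Relaxations and tightness}\label{sec:relax}

Since the pointwise interval appears unchanged in \Cref{thm:band}, each of its relaxations gives a uniform band.

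\paragraph{Binary relative entropy}
Let $\kl(p,q)$ be the relative entropy between Bernoulli laws. Proposition 1 in \citet{orabona2024} gives $\psi_T(y,\mu)\geq T\,\kl(\hat F_T(y),\mu)$. Hence, on the event of \Cref{thm:band}, every $F(y)$ is within distance $\Delta_T(\rho_T)$ of the Chernoff interval $\{\mu:\kl(\hat F_T(y),\mu)\leq\ell_T/T\}$.

\paragraph{Variance-dependence}
Let $\hat V_T(y)=\frac1T\sum_{t=1}^T(f(X_t,y)-\hat F_T(y))^2$. By \Cref{lemma:width}, on the same event we have, for all $T$ and $y$,
\begin{equation}\label{eq:bernstein}
\big|\hat F_T(y)-F(y)\big|\leq\sqrt{\frac{2\hat V_T(y)\ell_T}{T}}+\frac{\ell_T}{T}+\Delta_T(\rho_T)\,.
\end{equation}

\paragraph{Asymptotic rates}
Fix $\delta$, and suppose that $\rho_T=o(\sqrt{T^{-1}\log\log T})$. This holds for every bounded Donsker class, since then $\rho_T=O(T^{-1/2})$. At each $y$ with variance $\sigma^2(y)>0$, the right-hand side of \eqref{eq:bernstein} is almost surely equivalent to
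$$\sigma(y)\sqrt{2(1+\eta)T^{-1}\log\log T}\,.$$
Up to the factor $\sqrt{1+\eta}$, this is what the law of the iterated logarithm imposes at the single index $y$. At the other extreme, suppose only that $\rho_T\to0$, and take $\delta=e^{-cT}$ at sample size $T$, with $c>0$. Then $\ell_T/T\to c$ and $\Delta_T(\rho_T)\to0$, so uniformity has no cost on the scale of large deviations.

\paragraph{Necessity of the shift}
When $\rho_T$ dominates the pointwise width, its coefficient in the shift cannot be lowered below one. Moreover, for any given $f$, a term of this order is needed by every method in the worst case over the law of the data.

\begin{proposition}\label{pro:lower}
Let $f$ take values in $[0,1]$, fix $T$, and let $\rho_T$ be computed under $P$.
\begin{enumerate}
\item[(i)] Let $\ell$ and $\Delta$ be deterministic. If $F(y)\in\B_T(y,\ell,\Delta)$ for all $y$ with probability at least $1/2$, then $\Delta\geq\rho_T-(1+\sqrt\ell)/\sqrt{2T}-\ell/T$.
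\item[(ii)] Consider any band, computed from $T$ observations, that has simultaneous coverage at least $1-\delta$ under every law on $\X$. Under some law, the supremum of its width is at least $\rho_T/2-\sqrt{\log(1/\delta)/(2T)}$ with probability at least $1-3\delta$.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) Let $Z$ be the one of $\sup_y(\hat F_T-F)$ and $\sup_y(F-\hat F_T)$ whose mean is $\rho_T$. By \Cref{lemma:width} and $\hat V_T\leq1/4$, coverage implies $Z\leq\Delta+\sqrt{\ell/(2T)}+\ell/T$. The bounded differences inequality gives $\mathbb P(Z\leq\rho_T-1/\sqrt{2T})\leq e^{-1}<1/2$, and the claim follows.

(ii) We use a ghost sample. Draw $Z_1,\dots,Z_{2T}$ i.i.d.\ from $P$, and form the data by sampling $T$ of their indices with replacement. Let $Z_i'=Z_i$ at the sampled indices, and let $Z_i'$ be a fresh draw from $P$ at the others. Let $F_1$ and $F_2$ be the mean functions under the empirical laws of $(Z_i)$ and $(Z_i')$. Given either array, the data are i.i.d.\ from its empirical law. So the band contains both $F_1$ and $F_2$ with probability at least $1-2\delta$.

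Now condition on the sampled indices. At least $T$ indices are left out, so Jensen's inequality gives $\E[\sup_y|F_1-F_2|]\geq\rho_T/2$. This supremum depends on at most $4T$ independent variables, each of which changes it by at most $1/(2T)$. It is therefore at least $\rho_T/2-\sqrt{\log(1/\delta)/(2T)}$ with probability at least $1-\delta$. Thus the bound on the width holds with probability at least $1-3\delta$ on average over $(Z_i)$, and hence for some value of $(Z_i)$.\qed
\end{proof}

\section{Applications}

\paragraph{Monotonic processes}
In the setting of \citet{clerico2025}, the shift can be chosen in advance. We use the one-sided Dvoretzky--Kiefer--Wolfowitz--Massart inequality in the form proved by \citet{reeve2024}: the empirical distribution function $G_T$ of $T$ independent uniform variables satisfies $\mathbb P(\sup_p(G_T(p)-p)>\varepsilon)\leq e^{-2T\varepsilon^2}$ for every $\varepsilon\geq0$.

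\begin{proposition}\label{pro:monotone}
Let $\Y$ be an interval, and let $f$ take values in $[0,1]$ and be non-decreasing in $y$. With probability at least $1-\delta$, for all $T\geq1$ and all $y\in\Y$, we have $F(y)\in\B_T\big(y,\ell_T,\Delta_T(\sqrt{\pi/(8T)})\big)$.
\end{proposition}
\begin{proof}
Let $\Y_0\subseteq\Y$ be countable and dense, and let it contain the discontinuities of $F$ and any end points that belong to $\Y$. Let $(V_t)_{t\geq1}$ be independent uniform variables on $[0,1]$, independent of the data. Then $f(X_t,y)=\E_{V_t}[\mathbb I\{V_t\leq f(X_t,y)\}]$. By Jensen's inequality, the expected supremum over $\Y_0$ can only increase if we replace $f(X_t,y)$ with this indicator. The indicators are nested in $y$, so they have the same joint law as $(\mathbb I\{V_t\leq F(y)\})_{y\in\Y_0}$. Using the symmetry of the uniform law for the second sign, we get $\rho_T\leq\int_0^\infty e^{-2T\varepsilon^2}\mathrm d\varepsilon=\sqrt{\pi/(8T)}$.

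\Cref{thm:band} now gives the claim on $\Y_0$. Any other $y$ is a continuity point of $F$, and a limit of points of $\Y_0$ from both sides. The claim extends to $y$ because both end points of $\B_T$ are non-decreasing in $y$ \citep[Lemma 1]{clerico2025}.\qed
\end{proof}

This band requires no optimisation over neighbouring points, and by \eqref{eq:bernstein} it shrinks at the rate $\sqrt{T^{-1}\log\log T}$.

\paragraph{Exponential bets}
Suppose only that the coins are at most $1$. For $\gamma>0$, let $\Lambda(\gamma)=\sup_y\log\E[e^{\gamma c_1(y)}]$, which lies in $[0,\gamma]$. The bet $g(x)=e^{\gamma x-\Lambda(\gamma)}$ is $\gamma e^\gamma$-regular on $(-\infty,1]$. For $Z=\sup_yS_T(y)$, \Cref{thm:main} with $b=\E[Z]$ gives
$$\log\E\big[e^{\gamma(Z-\E[Z])}\big]\leq T\Lambda(\gamma)+\gamma(e^\gamma-1)\,\E[Z]\,.$$
So \Cref{thm:main} contains a version of Talagrand's inequality with the exact log-Laplace transform, of the kind studied by \citet{marchina2019}.

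\paragraph{Heavy-tailed processes}
We now drop boundedness altogether. Following \citet{catoni2012}, let $\phi$ be the odd function with $\phi(x)=-\log(1-x+x^2/2)$ on $[0,1]$, and $\phi(x)=\log2$ for $x\geq1$. It is non-decreasing and $1$-Lipschitz, and $e^{\phi(x)}\leq1+x+x^2/2$ on $\R$. Moreover, $e^\phi$ is $1.3$-Lipschitz. Indeed, its derivative is $1+x$ on $[-1,0]$, and it is $4v/(1+v^2)^2\leq3\sqrt3/4$ on $[0,1]$, where $v=1-x$.

\begin{theorem}\label{thm:catoni}
Let $\Y$ be countable. Assume that every $f(X_1,y)$ has variance at most $\sigma^2$, with $\sigma>0$, and that $\rho_T\leq r<\infty$. Let $\tau=\log(2/\delta)/T$, assume that $\tau\leq1/144$, and set $1/\alpha=\sigma/\sqrt{2\tau}+r/\sqrt\tau$. Let $\tilde F(y)$ be the smallest solution $\mu$ of $\sum_{t=1}^T\phi(\alpha(f(X_t,y)-\mu))=0$. With probability at least $1-\delta$,
$$\sup_{y\in\Y}\big|\tilde F(y)-F(y)\big|\leq(1+6\sqrt\tau)\left(\sigma\sqrt{\frac{2\log(2/\delta)}{T}}+1.3\,r\right)\,.$$
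\end{theorem}
\begin{proof}
Let $q=\alpha^2\sigma^2/2\leq\tau$ and $p=1.3\alpha r\leq1.3\sqrt\tau$. Then $w_0=\tau+q+p$ satisfies $w_0\leq1.47\sqrt\tau<1/8$. Let $w=w_0(1+3w_0)$ and $\beta=w-q-w^2/2$. Since $w^2\leq2w_0^2$, we have $w-\frac32w^2\geq w_0$. It follows that $\tau+p+w^2\leq\beta\leq w<1$, and so $\beta(1-\beta)\geq\tau+p$.

For every $y$, we have $\E[e^{\phi(\alpha c_1(y)-w)}]\leq1-w+q+w^2/2=1-\beta$. Thus $g(x)=e^{\phi(\alpha x-w)}/(1-\beta)$ is an $s$-regular bet on $\R$, with $s=1.3\alpha/(1-\beta)$. If $\tilde F(y)\geq F(y)+w/\alpha$, then $\sum_t\phi(\alpha c_t(y)-w)\geq0$, and therefore
$$\log M_T(y)\geq-T\log(1-\beta)>T\beta\geq\frac{T(\tau+p)}{1-\beta}\geq\log\frac2\delta+sTr\,.$$
By \Cref{thm:main} with $N=T$ and $b=Tr$, the probability that this happens for some $y$ is at most $\delta/2$. Deviations below $F(y)$ are treated in the same way, using the coins $-c_t(y)$. Finally,
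$$\frac w\alpha=(1+3w_0)\Big(\frac\tau\alpha+\frac{\alpha\sigma^2}2+1.3\,r\Big)\leq(1+4.41\sqrt\tau)\big(\sigma\sqrt{2\tau}+(1.3+\sqrt\tau)r\big)\,,$$
which is at most the stated bound, because $\sqrt\tau\leq1/12$.\qed
\end{proof}

As $\delta\to0$, the constant $\sqrt2$ cannot be lowered by any estimator, even for a single Gaussian mean \citep{catoni2012}.

\section{Technicalities}

This section is deterministic. We fix $T$ and $y$, write $z_t=f(X_t,y)\in[0,1]$, and drop $y$ from the notation. We let $\bar z$ and $V$ be the empirical mean and variance of $(z_t)$, and we set $\tau=\ell/T$. The first lemma shows that a small shift of the candidate mean pays for both the reserve and the envelope.

\begin{lemma}\label{lemma:round}
Let $N$, $\ell$ and $d$ be as in \Cref{pro:horizon}, let $\U$ be the grid \eqref{eq:grid}, and let $\kappa_u=\max\{u-1,d\}$. Let $T\leq N$, $m\in[0,1]$, $b\geq0$ and $\Delta=\tau d+(1+2/d)b/T$. If $m+\Delta<\psi_{T,-}^{-1}(\ell)$, then there is $u\in\U$ such that $m\leq u-d$ and
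$$\sum_{t=1}^T\log\Big(1+\frac{z_t-m}{u}\Big)>\ell-1+\frac b{\kappa_u}\,.$$
\end{lemma}
\begin{proof}
Let $\mu=m+\Delta$. Then $0<\mu<\bar z\leq1$ and $\psi_T(\mu)>\ell$. By Jensen's inequality, the bets $\alpha\leq0$ have non-positive log-wealth. So the supremum in $\psi_T(\mu)$ is attained at some $\alpha=1/v$, with $\mu\leq v<\infty$.

We first show that $v\leq1+\sqrt{N/\ell}$. If $v>1$, the maximiser is interior. With $\xi_t=(z_t-\mu)/v$, the first-order condition reads $\sum_t\xi_t/(1+\xi_t)=0$. As $|\xi_t|\leq1/v$, we get
$$\ell<\sum_{t=1}^T\Big(\log(1+\xi_t)-\frac{\xi_t}{1+\xi_t}\Big)\leq\sum_{t=1}^T\frac{\xi_t^2}{1+\xi_t}\leq\frac T{v(v-1)}\leq\frac N{(v-1)^2}\,.$$

Let $u_0=v-\Delta+d$, so that $m+d\leq u_0\leq d+1+\sqrt{N/\ell}$. The largest point of $\U$ is at least $de^{(J-2)/\ell}=d+1+\sqrt{N/\ell}$. We can therefore let $u$ be the smallest point of $\U$ with $u\geq u_0$. Then $m\leq u-d$. With $\theta=1-1/\ell$, we also have $\theta u\leq u_0$, and hence
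\begin{equation}\label{eq:vtheta}
v/\theta=(u_0+\Delta-d)/\theta\geq u+\Delta-d/\theta\,.
\end{equation}

For $w\geq m$, let $\Gamma(w)=\prod_{t=1}^T(w+z_t-m)^{1/T}$. The inequality $\psi_T(\mu)>\ell$ says that $\Gamma(v-\Delta)>ve^\tau$. The geometric mean is superadditive, so
$$\Gamma(u)\geq\Gamma(v-\Delta)+u-v+\Delta>u+\Delta+v(e^\tau-1)\,.$$
By convexity, $e^\tau-1\geq(e^{\theta\tau}-1)/\theta$. Using \eqref{eq:vtheta}, and then $e^{\theta\tau}-1\leq\theta\tau e^{\theta\tau}$, we obtain
$$\Gamma(u)>e^{\theta\tau}(u+\Delta)-(e^{\theta\tau}-1)\,d/\theta\geq e^{\theta\tau}(u+x)\,,\qquad\text{where }x=\Delta-\tau d\in[0,1)\,.$$
Since $\log(1+x/u)\geq x/(u+x)\geq x/(u+1)$, this gives
$$\sum_{t=1}^T\log\Big(1+\frac{z_t-m}u\Big)=T\log\frac{\Gamma(u)}u>\ell-1+\frac{(1+2/d)\,b}{u+1}\,.$$
To conclude, note that $u+1\leq\kappa_u+2\leq(1+2/d)\kappa_u$.\qed
\end{proof}

The second lemma is an empirical Bernstein relaxation, similar to those in \citet{orabona2024}.

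\begin{lemma}\label{lemma:width}
If $\mu\in[0,1]$ and $\psi_T(\mu)\leq\ell$, then $|\bar z-\mu|\leq\sqrt{2V\tau}+\tau$.
\end{lemma}
\begin{proof}
Fix $h>0$, and let $u=1+h$ and $\kappa=u-\bar z>0$. The bet $\alpha=1/(\mu+\kappa)$ lies in $\A_\mu$, and its wealth is $\prod_t(z_t+\kappa)/(\mu+\kappa)$. For $x\geq-1/u$, we have $\log(1+x)\geq x-ux^2/(2h)$. Applying this to $x=(z_t-\bar z)/u$ yields
$$\mu+\kappa\geq e^{-\tau}\prod_{t=1}^T(z_t+\kappa)^{1/T}\geq u\exp\Big(-\tau-\frac V{2uh}\Big)\geq u-\tau u-\frac V{2h}\,.$$
Thus $\bar z-\mu\leq\tau+\tau h+V/(2h)$, and we take the infimum over $h$. The bound on $\mu-\bar z$ follows by replacing $z_t$ and $\mu$ with $1-z_t$ and $1-\mu$.\qed
\end{proof}

\section{Conclusion}

We have shown that, for i.i.d.\ observations and regular monotonic bets, the supremum of the wealth over a countable index set obeys Ville's inequality, at a cost proportional to the expected supremum of the additive process. For bounded processes, this separates the two sources of error in a confidence band. The threshold of the pointwise coin-betting interval accounts for the confidence level and for time, while the index set enters only through a shift.

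Our results have some limitations. We have not optimised the constants in \eqref{eq:params}, and we do not claim that \Cref{pro:monotone} is narrower than the band of \citet{clerico2025} at moderate sample sizes. A constant shift is also wasteful at points of very small variance. \Cref{pro:horizon} accepts envelopes that depend on $y$, but we only estimate constant envelopes from the data. Finally, the supermartingale \eqref{eq:phi} relies on the independence of the observations.

We leave open whether the expected supremum can be replaced with an envelope estimated separately at each index, in a way that preserves the pointwise intervals and requires no partition of $\Y$ by variance.

\begin{thebibliography}{99}

\bibitem[Boucheron et al.(2013)]{boucheron2013}
Boucheron, S., Lugosi, G., Massart, P., 2013. Concentration Inequalities: A Nonasymptotic Theory of Independence. Oxford University Press.

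\bibitem[Bousquet(2002)]{bousquet2002}
Bousquet, O., 2002. A Bennett concentration inequality and its application to suprema of empirical processes. C. R. Math. Acad. Sci. Paris 334, 495--500.

\bibitem[Catoni(2012)]{catoni2012}
Catoni, O., 2012. Challenging the empirical mean and empirical variance: a deviation study. Ann. Inst. H. Poincar\'e Probab. Statist. 48, 1148--1185.

\bibitem[Catoni and Giulini(2018)]{catoni2018}
Catoni, O., Giulini, I., 2018. Dimension-free PAC-Bayesian bounds for the estimation of the mean of a random vector. arXiv:1802.04308.

\bibitem[Clerico et al.(2025)]{clerico2025}
Clerico, E., Flynn, H.E., Rebeschini, P., 2025. Uniform mean estimation for monotonic processes. arXiv:2502.01244.

\bibitem[Howard and Ramdas(2022)]{howard2022}
Howard, S.R., Ramdas, A., 2022. Sequential estimation of quantiles with applications to A/B testing and best-arm identification. Bernoulli 28, 1704--1728.

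\bibitem[Howard et al.(2021)]{howard2021}
Howard, S.R., Ramdas, A., McAuliffe, J., Sekhon, J., 2021. Time-uniform, nonparametric, nonasymptotic confidence sequences. Ann. Statist. 49, 1055--1080.

\bibitem[Hultberg et al.(2026)]{hultberg2026}
Hultberg, B., Zachariah, D., Ribeiro, A.H., 2026. Anytime valid confidence bands for distribution functions. arXiv:2610.36149.

\bibitem[Jang et al.(2023)]{jang2023}
Jang, K., Jun, K.-S., Kuzborskij, I., Orabona, F., 2023. Tighter PAC-Bayes bounds through coin-betting. Conference on Learning Theory.

\bibitem[Klein and Rio(2005)]{klein2005}
Klein, T., Rio, E., 2005. Concentration around the mean for maxima of empirical processes. Ann. Probab. 33, 1060--1077.

\bibitem[Lugosi and Mendelson(2019)]{lugosi2019}
Lugosi, G., Mendelson, S., 2019. Near-optimal mean estimators with respect to general norms. Probab. Theory Related Fields 175, 957--973.

\bibitem[Marchina(2019)]{marchina2019}
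Marchina, A., 2019. About the rate function in concentration inequalities for suprema of bounded empirical processes. Stochastic Process. Appl. 129, 3967--3980.

\bibitem[Maurer and Pontil(2009)]{maurer2009}
Maurer, A., Pontil, M., 2009. Empirical Bernstein bounds and sample variance penalization. Conference on Learning Theory.

\bibitem[Maurey(1991)]{maurey1991}
Maurey, B., 1991. Some deviation inequalities. Geom. Funct. Anal. 1, 188--197.

\bibitem[McMullen(1991)]{mcmullen1991}
McMullen, P., 1991. Inequalities between intrinsic volumes. Monatsh. Math. 111, 47--53.

\bibitem[Ming et al.(2026)]{ming2026}
Ming, J., Ramdas, A., Shen, Y., Wang, R., Waudby-Smith, I., 2026. Combining e-values using demi-supermartingales. arXiv:2603.10329.

\bibitem[Minsker(2018)]{minsker2018}
Minsker, S., 2018. Uniform bounds for robust mean estimators. arXiv:1812.03523.

\bibitem[Nguyen et al.(2024)]{nguyen2024}
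Nguyen, D.T., Pathak, R., Angelopoulos, A.N., Bates, S., Jordan, M.I., 2024. Data-adaptive tradeoffs among multiple risks in distribution-free prediction. arXiv:2403.19605.

\bibitem[Orabona and Jun(2024)]{orabona2024}
Orabona, F., Jun, K.-S., 2024. Tight concentrations and confidence sequences from the regret of universal portfolio. IEEE Trans. Inform. Theory 70, 436--455.

\bibitem[Rakhlin et al.(2012)]{rakhlin2012}
Rakhlin, A., Shamir, O., Sridharan, K., 2012. Relax and randomize: from value to algorithms. Advances in Neural Information Processing Systems.

\bibitem[Reeve(2024)]{reeve2024}
Reeve, H.W.J., 2024. A short proof of the Dvoretzky--Kiefer--Wolfowitz--Massart inequality. arXiv:2403.16651.

\bibitem[Samson(2007)]{samson2007}
Samson, P.-M., 2007. Infimum-convolution description of concentration properties of product probability measures, with applications. Ann. Inst. H. Poincar\'e Probab. Statist. 43, 321--338.

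\bibitem[Shekhar and Ramdas(2023)]{shekhar2023}
Shekhar, S., Ramdas, A., 2023. On the near-optimality of betting confidence sets for bounded means. arXiv:2310.01547.

\bibitem[Talagrand(1996)]{talagrand1996}
Talagrand, M., 1996. New concentration inequalities in product spaces. Invent. Math. 126, 505--563.

\bibitem[Vitale(1996)]{vitale1996}
Vitale, R.A., 1996. The Wills functional and Gaussian processes. Ann. Probab. 24, 2172--2178.

\bibitem[Waudby-Smith and Ramdas(2024)]{waudby2024}
Waudby-Smith, I., Ramdas, A., 2024. Estimating means of bounded random variables by betting. J. R. Stat. Soc. Ser. B 86, 1--27.

\end{thebibliography}
\end{document}
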